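# Oracle-Efficient and Minimax-Optimal Algorithm for Linear MDPs with Large Action Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider episodic linear Markov decision processes (MDPs) whose action space is too large to enumerate and can be accessed only through a *linear optimization oracle*. In dimension $d$, with horizon $H$ and $K$ episodes, the minimax regret is $\widetilde\Theta(d\sqrt{H^3K})$. The algorithms known to attain it maximize an elliptical bonus over actions, which is NP-hard even when linear optimization is easy. The best known bound with the oracle alone is $\widetilde O(d^{3/2}H^2\sqrt K)$. We close this gap for fixed or i.i.d. initial states. Our algorithm, `PVIR`, runs in polynomial time with the oracle and has regret $\widetilde O(d\sqrt{H^3K}+\mathrm{poly}(d,H))$ for every action space. When there are $A$ actions, the leading term of the same algorithm is $\widetilde O(\sqrt{dH^3K\min\{d,\log A\}})$.

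## 1 Introduction

The *linear MDP* (Jin et al., 2020) is the basic model of reinforcement learning with function approximation. Rewards and transitions are linear in a known $d$-dimensional feature, so regret need not depend on the number of states or actions. Its minimax regret is $\widetilde\Theta(d\sqrt{H^3K})$ for large $K$ (Zhou et al., 2021; He et al., 2023; Agarwal et al., 2023).

The running time of the optimal algorithms, however, grows with the number of actions, because they score every action. This is impossible when an action is a matching, a route, a slate, or a point of a polytope. In such problems one can usually maximize a *linear* function of the features. Randomized value iteration needs nothing more, but its best known regret exceeds the minimax rate by a factor of $\sqrt{dH}$ (Ishfaq et al., 2021, 2024a).

Agrawal and Goyal (2013) asked whether an extra $\sqrt d$ is the price of efficiency in linear bandits with many arms. For bandits with a fixed action set it is not (Ito et al., 2020; Gopalan, 2026). For MDPs the following questions have, to our knowledge, remained open:

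- Can an algorithm that accesses actions only through linear optimization attain the minimax regret in both $d$ and $H$?
- Can it also benefit from a smaller action space without knowing its size?

We answer both affirmatively when initial states are i.i.d. Our contributions are as follows.

- **Minimax regret from a linear optimization oracle.** `PVIR` has regret $\widetilde O(d\sqrt{H^3K})$ plus a term polynomial in $d$, $H$ and $\log K$ (Theorem 1). It needs no simulator, reachability condition, or curvature of the action set.
- **Adaptation to the number of actions.** With no change to the algorithm, one factor $\sqrt d$ can be replaced by $\sqrt{\log A}$ (Theorem 2).
- **An analysis that does not inflate perturbations by $\sqrt d$.** We compare the Bellman error with the algorithm's own Gaussian perturbation, jointly over all steps and policies. Inflation by $O(\sqrt{\log(dHK/\delta)})$ then suffices, where $\delta$ is the failure probability.

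**Table 1.** Leading regret terms for linear MDPs, up to logarithms.

| Paper | Regret | Access to actions | Initial states |
|---|---|---|---|
| Jin et al. (2020) | $d^{3/2}H^2\sqrt K$ | bonus maximization | arbitrary |
| He et al. (2023) | $dH^{3/2}\sqrt K$ | bonus maximization | arbitrary |
| Ishfaq et al. (2021, 2024a) | $d^{3/2}H^2\sqrt K$ | linear optimization | arbitrary |
| **`PVIR`** | $dH^{3/2}\sqrt K$ | **linear optimization** | i.i.d. |
| Lower bound (Zhou et al., 2021) | $dH^{3/2}\sqrt K$ | unrestricted | fixed |

## 2 Enumeration, Bonus Maximization, and Linear Optimization

An algorithm for linear MDPs can be called efficient under three kinds of access to the actions at a state $s$.

- *Enumeration* permits time polynomial in the number of actions.
- *Bonus maximization* assumes a solver for objectives such as $\langle\phi(s,a),w\rangle+\|\phi(s,a)\|_{\Lambda^{-1}}$.
- *Linear optimization* assumes only a solver for $\max_a\langle\phi(s,a),w\rangle$.

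The last assumption is the weakest. Over a hypercube, linear optimization is trivial, whereas bonus maximization contains MAX-CUT. We call an algorithm *oracle-efficient* if it uses polynomially many arithmetic operations and linear optimizations, the latter only at states it has visited. For example, if $\phi(s,a)=\Phi(s)a$ and $a$ ranges over the matchings of a graph, an oracle-efficient algorithm runs in polynomial time.

## 3 Bottleneck of Existing Oracle-Efficient Algorithms

Existing analyses require optimism against every parameter in a confidence ellipsoid. With linear optimization, one gets this by enclosing the ellipsoid in a polytope with few vertices (Dani et al., 2008) or by inflating a random perturbation (Agrawal and Goyal, 2013). Each loses $\sqrt d$. The inflation cannot simply be removed (Hamidi and Bayati, 2020), because on adaptively collected data the estimation error can align with a direction that random perturbations almost never find.

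When the design is independent of the noise, the error is no worse than a Gaussian vector. Using this in an MDP raises three difficulties.

1. The noise at step $h$ is the state at step $h+1$. Even a policy that looks only at Gram matrices therefore depends on past noise.
2. The regression target changes with every perturbation, so concentration for one fixed target does not suffice.
3. Value estimates must be clipped, which destroys their linear dependence on the perturbation.

We resolve the first by replaying policies. We resolve the other two by isolating a set of *known states*, on which clipping is inactive and all targets have nearly the same noise. The remaining states are visited so rarely that a loose bonus there is affordable.

## 4 Related Work

Randomized value iteration was introduced by Osband et al. (2016) and analyzed in linear MDPs by Zanette et al. (2020) and Ishfaq et al. (2021, 2024a). Feel-good sampling attains linear dependence on $d$ (Ishfaq et al., 2024b), but requires samples from a posterior that need not be log-concave.

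In linear bandits with a fixed action set, the rate $\widetilde O(d\sqrt K)$ is attained by continuous exponential weights (Ito et al., 2020) and, on smooth strongly convex sets, by Thompson sampling (Abeille et al., 2025). The closest bandit result is that of Gopalan (2026), who obtains $O(d\sqrt K)$ on any compact set by randomized sampling with one oracle call per round. For i.i.d. action sets, Hanna et al. (2023) obtain $\widetilde O(d^{3/2}\sqrt K)$ with an oracle and few batches. These results do not involve unknown transitions.

Our proof uses several known techniques. Designs that are independent of the noise go back to Auer (2002). Zanette et al. (2021) and Yu and Oh (2026) let an evolving Gram matrix drive exploration without new rewards, and bound the final uncertainty by an elliptical potential. The former also redeploy the resulting policies on fresh contexts. Gaussian widths were used for bandit design by Katz-Samuels et al. (2020) and Wagenmaker et al. (2021). Our warm-up follows Wang et al. (2020), and Sherman et al. (2024) use a warm-up to define known states. Variance weighting and the splitting of a target into $V^*$ and a remainder follow Azar et al. (2017), Zhou et al. (2021) and He et al. (2023).

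## 5 Preliminaries

### 5.1 Notations

We write $\|x\|$ for the Euclidean norm and $\|x\|_\Lambda=\sqrt{x^\top\Lambda x}$. Projection onto an interval $I$ is $\mathrm{clip}_I$, and $I_h=[-(H-h+1),\,2(H-h+1)]$. Vectors in $\mathbb R^{dH}$ have blocks indexed by $h$. The letter $g$ denotes a standard Gaussian vector.

### 5.2 Problem Setting: Linear MDPs with a Linear Optimization Oracle

Each episode starts at a state $s_1$ drawn independently from an unknown distribution. At step $h\in[H]$ the learner chooses $a_h$. It then observes a reward $R_h\in[0,1]$ with mean $r_h(s_h,a_h)$ and a state $s_{h+1}\sim P_h(\cdot\mid s_h,a_h)$. Given the past, the law of this pair depends only on $(h,s_h,a_h)$. All maps are assumed measurable.

**Assumption 1.** There is a feature map with $\|\phi(s,a)\|\le1$ such that, for every bounded $f$,
$$r_h=\langle\phi,\theta_h\rangle,\qquad P_hf=\langle\phi,\mu_hf\rangle,\qquad \|\theta_h\|\le\sqrt d,\qquad \|\mu_hf\|\le\sqrt d\,\|f\|_\infty .$$

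**Assumption 2.** Given $s$ and $w\in\mathbb R^d$, an oracle returns a maximizer of $\langle\phi(s,a),w\rangle$ over $a$, together with its feature.

Policies are deterministic and Markov. We use the usual $V_h^\pi,V_h^*,Q_h^*$, and $\pi^*$ is an optimal policy. Under $\mathbb E_\pi$ we abbreviate $\phi_h=\phi(s_h,a_h)$. Let $\Delta^\pi=\mathbb E[V_1^*(s_1)-V_1^\pi(s_1)]$. If episode $k$ starts at $s_1^k$ and uses $\pi_k$, the regret is
$$\mathcal R(K)=\sum_{k=1}^K\big(V_1^*(s_1^k)-V_1^{\pi_k}(s_1^k)\big).$$

## 6 Algorithm & Regret Analysis

### 6.1 Note on the Schedule

A warm-up of $2K_0$ episodes is followed by phases $\ell=1,2,\dots$ of $4n_\ell$ episodes each. Play stops after episode $K$. For $\delta\in(0,1)$, set
$$L=\log\frac{100dHK}{\delta},\qquad \beta_0=C_0dH\sqrt L,\qquad \beta=C_1\sqrt L,\qquad M=C_2H\sqrt d\,L,$$
$$\tau=\frac1{C_3MHd^2L},\qquad \rho=\frac1{d^3H},\qquad K_0=\Big\lceil\Big(\frac{48\beta_0dH}{\rho\tau}\Big)^2L\Big\rceil,\qquad n_\ell=2^\ell\lceil4L\rceil .$$
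Here $C_0,\dots,C_3\ge2$ are absolute constants, each sufficiently large given the preceding ones. Thus $K_0=O(d^{15}H^{10}L^6)$.

### 6.2 Proposed Algorithm

`PVIR` stands for *Perturbed Value Iteration with Replay*. For a set $D$ of transitions $(\phi_i,R_i,s_i')$, let
$$\Lambda(D)=I+\sum_i\phi_i\phi_i^\top,\qquad \mathrm{ls}(D;R+f)=\Lambda(D)^{-1}\sum_i\phi_i\big(R_i+f(s_i')\big).$$
Define $\mathrm{ls}(D;f)$ in the same way without $R_i$. At any time, $D_h$ denotes all step-$h$ transitions observed so far.

We use the polyhedral bonus $b_\Lambda(x)=\sqrt d\,\|\Lambda^{-1/2}x\|_\infty$ of Dani et al. (2008), which satisfies
$$\|x\|_{\Lambda^{-1}}\le b_\Lambda(x)\le\sqrt d\,\|x\|_{\Lambda^{-1}}.\tag{1}$$
For $W=(w_1,\dots,w_{2d})$, put $m_W(s)=\max_i\max_a\langle\phi(s,a),w_i\rangle$. For $t\ge0$, the function $\max_a[\langle\phi,w\rangle+t\,b_\Lambda(\phi)]$ equals $m_W$, where $W$ consists of $w$ plus or minus each column of $t\sqrt d\,\Lambda^{-1/2}$. Its value and a maximizing action therefore cost $2d$ oracle calls.

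**Algorithm 1: Warm-up**

1. For $k=1,\dots,K_0$, set $U_{H+1}^k=0$ and compute, for $h=H,\dots,1$,
$$\bar U_h^k=\langle\phi,\mathrm{ls}(D_h;U_{h+1}^k)\rangle+2\beta_0b_{\Lambda(D_h)}(\phi),\qquad U_h^k=\mathrm{clip}_{[0,1]}\max_a\bar U_h^k .$$
Play one episode greedily with respect to $\bar U^k$.
2. Play any policy for $K_0$ more episodes. Let $\hat k$ minimize the average of $U_1^k$ over their initial states. Let $D_h^0$ be the step-$h$ data from before episode $\hat k$, and set
$$U_h=U_h^{\hat k},\qquad \Lambda_h^0=\Lambda(D_h^0),\qquad B_h=\Lambda_h^0/(H\beta_0^2).$$
3. Write $\max_a\bar U_h^{\hat k}=m_W$. Round the entries of $W$ toward zero to multiples of $K^{-2}$, giving $\widetilde W$. The *known states* are $\mathcal S_h=\{s:m_{\widetilde W}(s)\le\tau/2\}$.
4. Set $V_{H+1}^0=0$ and $V_h^0=\mathrm{clip}_{I_h}\max_a\langle\phi,\mathrm{ls}(D_h^0;R+V_{h+1}^0)\rangle$. Define
$$\sigma_h^2=\max\Big\{H,\ 2H+\big\langle\phi,\mathrm{ls}(D_h^0;(V_{h+1}^0)^2)\big\rangle-\big\langle\phi,\mathrm{ls}(D_h^0;V_{h+1}^0)\big\rangle^2\Big\}$$
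and $x_h(s,a)=\mathbf 1\{s\in\mathcal S_h\}\,\phi(s,a)/\sigma_h(s,a)$.

These objects never change afterwards. Each phase uses a set $D_h^{\rm rep}$ of transitions from known states, collected in the previous phase. With $\sigma_i$ the value of $\sigma_h$ at transition $i$, define
$$G_h=B_h+\sum_{i\in D_h^{\rm rep}}\frac{\phi_i\phi_i^\top}{\sigma_i^2},\qquad \mathrm{wls}_h(f)=G_h^{-1}\Big(B_h\,\mathrm{ls}(D_h^0;R+f)+\sum_{i\in D_h^{\rm rep}}\frac{\phi_i(R_i+f(s_i'))}{\sigma_i^2}\Big).$$

**Algorithm 2: $\mathrm{Plan}(\xi)$, for $\xi\in\mathbb R^{dH}$**

Set $V_{H+1}=0$. For $h=H,\dots,1$, let
$$Q_h(s,a)=\begin{cases}\langle\phi,\ \mathrm{wls}_h(V_{h+1})+\xi_h\rangle,&s\in\mathcal S_h,\\ \langle\phi,\ \mathrm{ls}(D_h;R+V_{h+1})\rangle+\beta_0b_{\Lambda(D_h)}(\phi),&s\notin\mathcal S_h,\end{cases}$$
and $V_h=\mathrm{clip}_{I_h}\max_aQ_h$. Return the policy that is greedy with respect to $Q$.

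**Algorithm 3: `PVIR`**

Run the warm-up and set $D_h^{\rm rep}=\emptyset$. For $\ell=1,2,\dots$:

1. Set $\Gamma_{1,h}=B_h$ for all $h$.
2. *Design stage.* For $j=1,\dots,n_\ell$:
   - Draw independent standard Gaussians $g_{j,h}\in\mathbb R^d$ and set $\xi_{j,h}=\beta\,\Gamma_{j,h}^{-1/2}g_{j,h}$.
   - Compute and play $\pi_j^+=\mathrm{Plan}(\xi_j)$, and then $\pi_j^-=\mathrm{Plan}(-\xi_j)$.
   - Obtain $\Gamma_{j+1,h}$ from $\Gamma_{j,h}$ by adding $x_hx_h^\top$ for both episodes.
3. *Replay stage.* Play each of these $2n_\ell$ policies once more, unchanged. Replace $D_h^{\rm rep}$ by the step-$h$ replay transitions that start in $\mathcal S_h$.

### 6.3 Regret Analysis

**Theorem 1 (Regret of `PVIR`).** Under Assumptions 1 and 2, with probability at least $1-\delta$,
$$\mathcal R(K)=O\Big(L\sqrt{d(d+L)H^3K}+d^{15}H^{11}L^6\Big)=\widetilde O\Big(d\sqrt{H^3K}+d^{15}H^{11}\Big).$$

**Discussion of Theorem 1.** For large $K$, every algorithm has expected regret $\Omega(d\sqrt{H^3K})$ on some linear MDP with a fixed initial state (Zhou et al., 2021). The leading term is therefore optimal up to logarithms, even among algorithms with unlimited computation. It improves on the previous oracle-efficient bound by $\sqrt{dH}$.

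The proof shows that $\mathrm{Plan}$ approximately maximizes, over all policies, the true value plus a linear perturbation. By the elliptical potential, the perturbations gain little on the policies actually played. Hence they gain little on *any* policy, relative to its suboptimality. This bounds a Gaussian width, and Talagrand's comparison theorem transfers the bound to the estimation error of the next phase.

**Remark 1.** The result has two limitations. The warm-up and the replay both use i.i.d. initial states, so adversarial initial states are not covered. The additive term, which we have not optimized, is larger than the $\widetilde O(d^7H^8)$ term of He et al. (2023).

### 6.4 Time-Complexity of the Algorithm

One planning pass evaluates value functions at no more than $HK$ stored states. Each evaluation, including the test $s\in\mathcal S_h$, takes at most $4d$ oracle calls. In total, `PVIR` makes $O(dHK^2)$ oracle calls and $O(d^2HK^2+d^3HK)$ arithmetic operations, counting a matrix square root as $O(d^3)$. Neither quantity depends on the number of actions.

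## 7 Extension to Finite Action Spaces

**Theorem 2 (Regret with $A$ actions).** Suppose in addition that there are $A\ge2$ actions. With the same parameters, and with probability at least $1-\delta$,
$$\mathcal R(K)=O\Big(L\sqrt{d\,(\min\{d,\log A\}+L)\,H^3K}+d^{15}H^{11}L^6\Big).$$

**Discussion of Theorem 2.** The bound improves on Theorem 1 whenever $\log A\ll d$, which includes action spaces far too large to enumerate. For a tabular MDP with $S$ states we have $d=SA$, and the leading term is the minimax rate $\widetilde O(\sqrt{SAH^3K})$.

## 8 Conclusion

With i.i.d. initial states, linear optimization over actions suffices for minimax-optimal regret in linear MDPs, up to logarithms and an additive polynomial term. Reducing that term, and determining what is achievable for other initial-state sequences, are natural next steps.

# Appendix

## A Proof of Theorem 1

If $K\le2K_0$, then $\mathcal R(K)\le2K_0H$ and both theorems hold. Assume $K>2K_0$. Then $K\ge48^2$, and each of $d,H,\beta_0,M,1/\tau$ is at most $\sqrt K$.

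Every phase that begins has length $4n_\ell=4n_1+\sum_{\ell'<\ell}4n_{\ell'}\le K$. For the analysis we let the last phase finish, so there are at most $2K$ episodes.

The letter $c$ denotes absolute constants that do not depend on the $C_i$. An event is *negligible* if its probability is at most $de^{-L}=\delta/(100HK)$. We use twice the elementary fact that
$$G\succ0,\quad G\succeq\sum_ix_ix_i^\top\quad\Longrightarrow\quad\Big\|\sum_it_ix_i\Big\|_{G^{-1}}^2\le\sum_it_i^2.\tag{2}$$

**Lemma 1.** Let $0\preceq Y_k\preceq I$ be a finite adapted sequence of matrices of size at most $d$, with conditional means $\bar Y_k$. Each of the following holds outside a negligible event:
$$\sum_kY_k\preceq2\sum_k\bar Y_k+LI,\qquad \sum_k\bar Y_k\preceq2\sum_kY_k+2LI.$$

*Proof.* Lieb's theorem gives $\mathbb E\operatorname{tr}e^{F+X}\le\operatorname{tr}e^{F+\log\mathbb Ee^X}$ for fixed symmetric $F$ and random symmetric $X$ (Tropp, 2011). For $0\preceq Y\preceq I$ we have $\log\mathbb Ee^Y\preceq2\mathbb EY$ and $\log\mathbb Ee^{-Y}\preceq-\frac12\mathbb EY$. Iterating, both $\operatorname{tr}\exp\sum_k(Y_k-2\bar Y_k)$ and $\operatorname{tr}\exp\sum_k(\frac12\bar Y_k-Y_k)$ have mean at most $d$. Apply Markov's inequality. ∎

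**Corollary 1.** Let $F_0\succ0$, and let $x_1,\dots,x_m$ be adapted, with $m\le2K$ and $\|x_k\|_{F_0^{-1}}\le1$. Let $F_k\succeq F_0+\sum_{i\le k-2}x_ix_i^\top$ be predictable. Outside a negligible event,
$$\sum_k\mathbb E\big[\|x_k\|^2_{F_k^{-1}}\mid\text{past}\big]\le10dL.$$

*Proof.* We have $F_0+\sum_{i<k}x_ix_i^\top\preceq2F_k$. The elliptical potential lemma (Abbasi-Yadkori et al., 2011) then gives $\sum_k\|x_k\|^2_{F_k^{-1}}\le4d\log(1+2K)\le4dL$. Apply the scalar case of Lemma 1. ∎

**Lemma 2.** Let $N$ be a seminorm on a Euclidean space, and let $\omega=\mathbb EN(g)$.

1. $N(z)\le2\omega\|z\|$ for all $z$.
2. If $\mathbb P(N(g)\le m)\ge1/2$, then $\omega\le3m$.
3. Suppose $\mathbb P(|\langle u,Z\rangle|\ge t)\le2e^{-t^2/32}$ for all unit $u$ and all $t>0$. Then $N(Z)\le c\sqrt L\,\omega$ outside a negligible event.

*Proof.* Write $N(z)=\max_{v\in T}\langle v,z\rangle$ with $T$ compact and symmetric, and let $\lambda=\max_{v\in T}\|v\|$. Then $\omega\ge\lambda\sqrt{2/\pi}$, which gives part 1.

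For part 2, a longest $v\in T$ satisfies $\frac12\le\mathbb P(|\langle v,g\rangle|\le m)\le 2m/(\lambda\sqrt{2\pi})$, so $\lambda\le2m$. The Gaussian Poincaré inequality gives $\operatorname{Var}N(g)\le\lambda^2$. A mean exceeds a median by at most one standard deviation, so $\omega\le3m$.

For part 3 we use Talagrand's comparison theorem in the following form (Liaw et al., 2017, Theorem 4.1). If a process on a bounded set $T$ satisfies $\|X_v-X_{v'}\|_{\psi_2}\le a\|v-v'\|$, then with probability at least $1-e^{-t^2}$,
$$\sup_{v,v'\in T}|X_v-X_{v'}|\le ca\Big(\mathbb E\sup_{v\in T}\langle v,g\rangle+t\operatorname{diam}T\Big).$$
Take $X_v=\langle v,Z\rangle$ and $t=\sqrt L$, and use $\operatorname{diam}T=2\lambda\le4\omega$. ∎

Let $\mathcal M$ consist of the functions $m_W$ with all $\|w_i\|\le K^2$. Let $\mathcal V$ consist of the functions
$$\mathrm{clip}_I\big(m\,\mathbf 1_E+m'\,\mathbf 1_{E^c}\big),\qquad m,m'\in\mathcal M,\quad I\in\{[0,1],I_1,\dots,I_{H+1}\},$$
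where $E=\{m_W\le\tau/2\}$ for some $m_W\in\mathcal M$ whose entries are multiples of $K^{-2}$.

The class $\mathcal V$ is deterministic. There are at most $(2K^4+1)^{2d^2}$ sets $E$, and $\|m_W-m_{W'}\|_\infty\le\max_i\|w_i-w_i'\|$. Hence every subset of $\mathcal V$ has a $1/(4K)$-cover in the supremum norm, made of its own elements, of size at most $e^{cd^2L}$.

A vector $\mathrm{ls}(\cdot)$ whose targets are bounded by $3H$ has norm at most $6HK$, and $6HK+2\beta_0\sqrt d\le K^2$. So all $U_h^k$ and $V_h^0$ lie in $\mathcal V$. Write $w_{h,f}=\theta_h+\mu_hf$.

**Lemma 3.** Outside $H$ negligible events, the following holds at all times, for all $h$ and all $f\in\mathcal V\cup\{v^2/(2H):v\in\mathcal V\}$:
$$\|\mathrm{ls}(D_h;R+f)-w_{h,f}\|_{\Lambda(D_h)}\le\beta_0,\qquad \|\mathrm{ls}(D_h;f)-\mu_hf\|_{\Lambda(D_h)}\le\beta_0 .$$

*Proof.* For a fixed $f$, the regression noises $\eta_i$ are martingale differences bounded by $5H$. By Theorem 1 of Abbasi-Yadkori et al. (2011), with probability at least $1-e^{-t}$ and at all times,
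$$\Big\|\sum_i\phi_i\eta_i\Big\|^2_{\Lambda(D_h)^{-1}}\le cH^2\big(d\log(1+2K)+t\big).$$
Take $t=cd^2L$ and a union bound over the cover. By (2), passing from the cover to the whole class costs at most $c$. The ridge bias is at most $3H\sqrt d$. The claim follows for large $C_0$. ∎

**Lemma 4 (Warm-up).** Suppose the bounds of Lemma 3 hold during the warm-up. Outside $H+K_0$ further negligible events:

- **(W1)** $U_h(s)\ge\min\{1,\ \beta_0\|\phi(s,a)\|_{(\Lambda_h^0)^{-1}}+P_hU_{h+1}(s,a)\}$ for all $s,a,h$.
- **(W2)** If $s\in\mathcal S_h$, then $\beta_0\|\phi(s,a)\|_{(\Lambda_h^0)^{-1}}\le\tau$ and $P_hU_{h+1}(s,a)\le\tau$ for all $a$. Consequently $\|x_h\|_{B_h^{-1}}\le\tau$ everywhere.
- **(W3)** $\mathbb P_\pi(s_h\notin\mathcal S_h)\le\rho$ for all $\pi$ and $h$.

*Proof.* Let $\Lambda=\Lambda(D_h)$ in episode $k$. By Lemma 3 and (1),
$$\beta_0\|\phi\|_{\Lambda^{-1}}\le\bar U_h^k-P_hU_{h+1}^k\le3\beta_0\sqrt d\,\|\phi\|_{\Lambda^{-1}}.$$
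The left inequality gives (W1).

Rounding changes $m_W$ by at most $\sqrt d/K^2\le\tau/4$. Thus $U_h\le\tau<1$ on $\mathcal S_h$, and $U_h>\tau/4$ off $\mathcal S_h$. Together with (W1) and $\sigma_h^2\ge H$, this gives (W2).

Telescope the right inequality along the greedy policy. Cauchy–Schwarz and Corollary 1 give
$$\sum_{k\le K_0}\mathbb E_{s_1}U_1^k(s_1)\le3\beta_0\sqrt d\,H\sqrt{10K_0dL}.$$
By Hoeffding's inequality, every average in step 2 is within $\sqrt{L/K_0}$ of its mean. Therefore
$$\mathbb E_{s_1}U_1(s_1)\le12\beta_0dH\sqrt{L/K_0}\le\rho\tau/4.$$
Under any policy, stop the process $U_h(s_h)$ when it first exceeds $\tau/4$. By (W1), the stopped process is a nonnegative supermartingale. It therefore exceeds $\tau/4$ with probability at most $\rho$, which gives (W3). ∎

From now on we condition on a warm-up for which the conclusions of Lemmas 3 and 4 hold.

**Lemma 5.** Let $m\ge2H$. Suppose that, everywhere,
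$$|V_{h+1}-V_{h+1}^*|\le mU_{h+1},\qquad |Q-r_h-P_hV_{h+1}|\le m\beta_0\|\phi\|_{(\Lambda_h^0)^{-1}}.$$
Then $V_h=\mathrm{clip}_{I_h}\max_aQ$ satisfies $|V_h-V_h^*|\le mU_h$.

*Proof.* If $U_h(s)=1$, use $|V_h-V_h^*|\le2H$. Otherwise, since $V_h^*(s)\in I_h$, (W1) gives
$$|V_h-V_h^*|(s)\le\sup_a|Q-Q_h^*|(s,a)\le m\sup_a\big[\beta_0\|\phi\|_{(\Lambda_h^0)^{-1}}+P_hU_{h+1}\big]\le mU_h(s).\qquad∎$$

**Lemma 6 (Weights).** Let $\mathsf v_h=P_h(V_{h+1}^*)^2-(P_hV_{h+1}^*)^2$. At known states, $\mathsf v_h+H\le\sigma_h^2\le\mathsf v_h+3H$. Moreover, for every $\pi$,
$$\sum_h\mathbb E_\pi\big[\mathbf 1\{s_h\in\mathcal S_h\}\,\sigma_h^2\big]\le5H^2.$$

*Proof.* Lemmas 3 and 5 give $|V_h^0-V_h^*|\le2HU_h$ for all $h$. Let $p_1$ and $p_2$ be the estimates of $P_hV_{h+1}^0$ and $P_h(V_{h+1}^0)^2$ in step 4. At a known state, Lemma 3 and (W2) give
$$|p_1-P_hV_{h+1}^*|\le\tau+2H\tau,\qquad |p_2-P_h(V_{h+1}^*)^2|\le2H\tau+6H^2\tau .$$
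Hence $|p_2-p_1^2-\mathsf v_h|\le17H^2\tau\le H$, which proves the first claim.

Rewards are nonnegative, so $V_h^*(s)\ge P_hV_{h+1}^*(s,a)$ for every $a$. Shifting the index,
$$\sum_h\mathbb E_\pi\mathsf v_h\le\sum_h\mathbb E_\pi\big[(V_h^*)^2-(P_hV_{h+1}^*)^2\big]\le2H\sum_h\mathbb E_\pi\big[V_h^*-P_hV_{h+1}^*\big]\le2H^2.\qquad∎$$

Let $\mathcal V_h$ be the set of $f\in\mathcal V$ that take values in $I_h$ and satisfy $|f-V_h^*|\le MU_h$. This set is determined by the warm-up. The next lemma shows that all targets in $\mathcal V_{h+1}$ have nearly the same estimation error, and that this error is dominated by a Gaussian.

**Lemma 7 (Replay).** Fix a phase $\ell$ and a seminorm $N$ on $\mathbb R^{dH}$ determined by the warm-up. Let $\Gamma_h=\Gamma_{n_\ell+1,h}$ and $\Gamma=\operatorname{diag}(\Gamma_1,\dots,\Gamma_H)$. Let $G_h$ and $\mathrm{wls}_h$ be built from the replay of this phase. Outside $5H$ negligible events, there is $Z\in\mathbb R^{dH}$ such that:

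- **(a)** $\|Z_h\|\le c\sqrt{dL}$ for all $h$;
- **(b)** $N(\Gamma^{-1/2}Z)\le c\sqrt L\ \mathbb E_gN(\Gamma^{-1/2}g)$;
- **(c)** $\|\Gamma_h^{1/2}(\mathrm{wls}_h(f)-w_{h,f})-Z_h\|\le4/\sqrt H$ for all $h$ and all $f\in\mathcal V_{h+1}$.

*Proof.* **Comparing the two stages.** For each episode let $Y=\tau^{-2}B_h^{-1/2}x_hx_h^\top B_h^{-1/2}$. By (W2), $0\preceq Y\preceq I$. The conditional mean of $Y$ depends only on the policy played, so the conditional means in the two stages have the same sum. Apply the first bound of Lemma 1 to the design stage and the second to the replay stage. This yields
$$\Gamma_h-B_h\preceq4(G_h-B_h)+5\tau^2LB_h .$$
Since $5\tau^2L\le3$, outside $2H$ negligible events we have
$$\Gamma_h\preceq4G_h\quad\text{for all }h.\tag{3}$$

**Decomposing the error.** Condition on everything before the replay. This fixes $\Gamma$ and makes the replay trajectories independent. Let $\mathcal G_h$ be generated by all these trajectories up to and including $(s_h,a_h)$, and let $\mathcal G_{H+1}$ be generated by the full trajectories. Given $\mathcal G_h$, the matrix $G_h$ and the vectors $x_i=\phi_i/\sigma_i$, $i\in D_h^{\rm rep}$, are fixed. The pairs $(R_i,s_i')$ are then independent and follow the law of the MDP. Put
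$$\eta_i=R_i+V_{h+1}^*(s_i')-Q_h^*(s_i,a_i),\qquad \eta_i^f=(f-V_{h+1}^*)(s_i')-P_h(f-V_{h+1}^*)(s_i,a_i).$$
Then
$$G_h\big(\mathrm{wls}_h(f)-w_{h,f}\big)=\sum_i\frac{x_i\eta_i}{\sigma_i}+\sum_i\frac{x_i\eta_i^f}{\sigma_i}+B_h\big(\mathrm{ls}(D_h^0;R+f)-w_{h,f}\big).\tag{4}$$
Define
$$Z_h=\mathbf 1\{\Gamma_h\preceq4G_h\}\ \Gamma_h^{1/2}G_h^{-1}\sum_i\frac{x_i\eta_i}{\sigma_i}.$$

**Proof of (a) and (b).** For $u_h\in\mathbb R^d$, write $\langle u_h,Z_h\rangle=\sum_i\alpha_i\eta_i/\sigma_i$. The coefficients are $\mathcal G_h$-measurable. By the indicator and (W2), they satisfy
$$\sum_i\alpha_i^2\le4\|u_h\|^2,\qquad |\alpha_i|\le2\tau\|u_h\|.$$
The variables $\eta_i/\sigma_i$ are conditionally centered and bounded by $\sqrt H$. Their variances are at most $(\frac12+2\mathsf v_h)/\sigma_i^2\le2$, by Lemma 6. Using $e^y\le1+y+y^2$ for $|y|\le1$, we get
$$\mathbb E\big[e^{\langle u_h,Z_h\rangle}\mid\mathcal G_h\big]\le e^{8\|u_h\|^2}\qquad\text{whenever }\|u_h\|\le\frac1{2\tau\sqrt H}.$$
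Each $Z_h$ is $\mathcal G_{h+1}$-measurable. By the tower property, $\mathbb Ee^{\langle u,Z\rangle}\le e^{8\|u\|^2}$ for all $u\in\mathbb R^{dH}$ with $\|u\|\le1/(2\tau\sqrt H)$. Hence, for unit $u$,
$$\mathbb P(|\langle u,Z\rangle|\ge t)\le2e^{-t^2/32}\qquad\text{for }0<t\le t_0:=\frac8{\tau\sqrt H}.\tag{5}$$

For large $C_3$ we have $t_0\ge c\sqrt{dHL}$. Applying (5) to a $1/2$-net of the unit sphere in each block gives (a), outside $H$ negligible events. On (a) we have $\|Z\|\le t_0$.

The vector $Z\,\mathbf 1\{\|Z\|\le t_0\}$ satisfies the tail bound in (5) for every $t>0$. Applying Lemma 2(3) to it, with the seminorm $z\mapsto N(\Gamma^{-1/2}z)$, gives (b).

**Proof of (c).** By Lemma 3 and $G_h\succeq B_h$, the last term of (4) has $G_h^{-1}$-norm at most $1/\sqrt H$.

For the middle term, fix $f\in\mathcal V_{h+1}$. Then $|\eta_i^f|\le4H$, and (W2) gives
$$\mathbb E\big[(\eta_i^f)^2\mid\mathcal G_h\big]\le P_h(f-V_{h+1}^*)^2\le2HM\,P_hU_{h+1}\le2HM\tau .$$
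So for unit $u$, the sum $\sum_i\langle u,G_h^{-1/2}x_i\rangle\,\eta_i^f/\sigma_i$ has variance at most $2M\tau$, and its terms are bounded by $4\tau\sqrt H$.

Apply Bernstein's inequality, with a union bound over a $1/2$-net of the sphere and the $1/(4K)$-cover of $\mathcal V_{h+1}$. Outside a negligible event, every $f$ in the cover satisfies
$$\Big\|\sum_i\frac{x_i\eta_i^f}{\sigma_i}\Big\|_{G_h^{-1}}\le c\Big(\sqrt{M\tau d^2L}+\tau\sqrt H\,d^2L\Big)\le\frac1{2\sqrt H},$$
where the last step takes $C_3$ large. By (2), extending this to all of $\mathcal V_{h+1}$ adds at most $1/(2\sqrt H)$.

The last two terms of (4) thus have total $G_h^{-1}$-norm at most $2/\sqrt H$. Together with (3), this gives (c). ∎

We now define the quantities tracked across phases. Let $\kappa=d+L$, and let $C_4$ be a large constant depending on $C_0$ and $C_1$. Put
$$\varepsilon_\ell=C_4L\sqrt{\frac{\kappa dH^3}{n_\ell}},\qquad \psi_h^\pi=\mathbb E_\pi\big[\mathbf 1\{s_h\in\mathcal S_h\}\,\phi_h\big],\qquad N_\ell(z)=\sup_\pi\frac{|\langle\psi^\pi-\psi^{\pi^*},z\rangle|}{\Delta^\pi+\varepsilon_\ell}.$$
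Each $N_\ell$ is a seminorm determined by the warm-up, and $N_{\ell+1}\le\sqrt2\,N_\ell$. Within phase $\ell$, let $p_j$ be the conditional probability that $N_\ell(\xi_j)\le6$, given the history before $\xi_j$ is drawn. Let $\Lambda_{j,h}^\pm$ be the matrix $\Lambda(D_h)$ used to compute $\pi_j^\pm$.

**Lemma 8 (Good event).** With unconditional probability at least $1-\delta/2$, the conclusions of Lemmas 3 and 4 hold, the following hold in every phase, and (E5) holds.

- **(E1)** Lemma 7 holds with $N=N_\ell$.
- **(E2)** $\|g_{j,h}\|\le2\sqrt{d+L}$ for all $j,h$.
- **(E3)** For every $h$, both $\sum_{j,\pm}\mathbb E_{\pi_j^\pm}\|x_h\|^2_{\Gamma_{j,h}^{-1}}$ and $\sum_{j,\pm}\mathbb E_{\pi_j^\pm}\|\phi_h\|^2_{(\Lambda_{j,h}^\pm)^{-1}}$ are at most $10dL$.
- **(E4)** $\sum_j\mathbf 1\{N_\ell(\xi_j)\le6\}\le\sum_jp_j+n_\ell/4$.
- **(E5)** $\mathcal R(K)\le2\sum_{k\le K}\Delta^{\pi_k}+HL$.

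*Proof.* (E2) is Gaussian norm concentration, and (E3) is Corollary 1. By the Azuma–Hoeffding inequality, (E4) fails in a given phase with probability at most $e^{-n_\ell/8}\le e^{-L}$. (E5) is Lemma 1 applied to the per-episode regrets divided by $H$. Altogether fewer than $50HK$ negligible events are excluded. ∎

We work on this event for the rest of the proof.

**Lemma 9 (Planning).** Consider a call $\hat\pi=\mathrm{Plan}(\xi)$ made by `PVIR`. Let $e_h=\mathrm{wls}_h(V_{h+1})-w_{h,V_{h+1}}$, and let
$$q=2\beta_0\sqrt d\sum_h\mathbb E_{\hat\pi}\big[\mathbf 1\{s_h\notin\mathcal S_h\}\,\|\phi_h\|_{\Lambda(D_h)^{-1}}\big].$$
Then $V_h\in\mathcal V_h$ for all $h$, and $|\langle\phi,\xi_h\rangle|\le1$ at known states. Moreover, every policy $\pi$ satisfies
$$\langle\psi^\pi,e+\xi\rangle-\Delta^\pi\le\langle\psi^{\hat\pi},e+\xi\rangle-\Delta^{\hat\pi}+q.\tag{6}$$

*Proof.* We use backward induction, starting from $V_{H+1}=0\in\mathcal V_{H+1}$. Suppose $V_{h+1}\in\mathcal V_{h+1}$.

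In phase 1, Lemma 3 gives $\|e_h\|_{B_h}\le1/\sqrt H$. In later phases, Lemma 7(a,c) for the previous phase and $B_h\preceq\Gamma_h$ give $\|e_h\|_{B_h}\le c\sqrt{dL}$. By (E2), $\|\xi_h\|_{B_h}\le2\beta\sqrt{d+L}$. For large $C_2$, it follows that $\|e_h\|_{B_h}+\|\xi_h\|_{B_h}\le M/\sqrt H$. Hence
$$|\langle\phi,e_h\rangle|+|\langle\phi,\xi_h\rangle|\le M\beta_0\|\phi\|_{(\Lambda_h^0)^{-1}}.\tag{7}$$

At a known state, $Q_h-r_h-P_hV_{h+1}=\langle\phi,e_h+\xi_h\rangle$. At any other state, Lemma 3, (1) and $\Lambda(D_h)\succeq\Lambda_h^0$ give
$$0\le Q_h-r_h-P_hV_{h+1}\le2\beta_0\sqrt d\,\|\phi\|_{\Lambda(D_h)^{-1}}\le M\beta_0\|\phi\|_{(\Lambda_h^0)^{-1}}.\tag{8}$$
Lemma 5 now yields $|V_h-V_h^*|\le MU_h$. Also $\|\mathrm{wls}_h(V_{h+1})+\xi_h\|\le3H\sqrt d+M\beta_0\le K^2$, so $V_h\in\mathcal V$. This completes the induction.

Next, $r_h+P_hV_{h+1}$ takes values in $[-(H-h),\,2(H-h)+1]$. At known states, the right side of (7) is at most $M\tau\le1$, so clipping is inactive there. At other states, (8) shows that clipping can only lower $\max_aQ_h$, and never below $\sup_a(r_h+P_hV_{h+1})$. Therefore, for all $s$ and $a$,
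$$V_h(s)\ge r_h(s,a)+P_hV_{h+1}(s,a)+\mathbf 1\{s\in\mathcal S_h\}\langle\phi(s,a),e_h+\xi_h\rangle .$$
For $a=\hat\pi_h(s)$, the reverse inequality holds once $2\beta_0\sqrt d\,\mathbf 1\{s\notin\mathcal S_h\}\|\phi\|_{\Lambda(D_h)^{-1}}$ is added to the right side. Telescoping the first inequality along $\pi$ and the second along $\hat\pi$ gives
$$\mathbb EV_1^\pi(s_1)+\langle\psi^\pi,e+\xi\rangle\le\mathbb EV_1(s_1)\le\mathbb EV_1^{\hat\pi}(s_1)+\langle\psi^{\hat\pi},e+\xi\rangle+q,$$
which is (6). ∎

By (E2) and Cauchy–Schwarz, for all $j$, $h$ and $\pi$,
$$|\langle\psi_h^\pi,\xi_{j,h}\rangle|\le2\beta\sqrt\kappa\ \mathbb E_\pi\big[\mathbf 1\{s_h\in\mathcal S_h\}\,\|\phi_h\|_{\Gamma_{j,h}^{-1}}\big]+\frac1K.\tag{9}$$
The slack $1/K$ is needed only in Appendix B. The rest of the proof uses $\kappa$ only through (9) and the inequality $\kappa\ge L$.

**Lemma 10.** In phase $\ell$, let $q_j^\pm$ be the value of $q$ for $\pi_j^\pm$, and let
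$$y_j=\sum_\pm\big(|\langle\psi^{\pi_j^\pm},\xi_j\rangle|+q_j^\pm\big).$$
Then $\sum_jy_j\le n_\ell\varepsilon_\ell$.

*Proof.* Write $n=n_\ell$. At known states $\phi=\sigma_hx_h$. By (9), Cauchy–Schwarz, Lemma 6 and (E3),
$$\sum_{j,\pm}|\langle\psi^{\pi_j^\pm},\xi_j\rangle|\le2\beta\sqrt\kappa\,\sqrt{10nH^2}\,\sqrt{10dHL}+H=20C_1L\sqrt{\kappa dH^3n}+H.$$
By Cauchy–Schwarz, (W3) and (E3),
$$\sum_{j,\pm}q_j^\pm\le2\beta_0\sqrt d\,\sqrt{2nH\rho}\,\sqrt{10dHL}\le9C_0L\sqrt{dH^3n}.$$
Add the two bounds and take $C_4=20C_1+9C_0+1$. ∎

**Proof of Theorem 1.** We prove the following statement by induction on $\ell$:
$$N_\ell(e)\le\tfrac12\quad\text{for the error }e\text{ of every call to Plan in phase }\ell.\tag{10}$$

First we record a consequence of (10). Subtract $\langle\psi^{\pi^*},e\rangle$ from both sides of (6) and apply (10) to $\pi$ and to $\hat\pi$. For each sign and every $\pi$, this gives
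$$\langle\psi^\pi,\pm\xi_j\rangle-\tfrac32\Delta^\pi+\tfrac12\Delta^{\pi_j^\pm}\le\varepsilon_\ell+|\langle\psi^{\pi_j^\pm},\xi_j\rangle|+q_j^\pm .$$
Use this with $\pi$ for one sign and with $\pi^*$ for the other, and add. Either sign may be assigned to $\pi$, so
$$|\langle\psi^\pi-\psi^{\pi^*},\xi_j\rangle|+\tfrac12\big(\Delta^{\pi_j^+}+\Delta^{\pi_j^-}\big)\le\tfrac32\Delta^\pi+2\varepsilon_\ell+y_j\qquad\text{for all }\pi.\tag{11}$$

**Base case ($\ell=1$).** Here $\mathrm{wls}_h(f)=\mathrm{ls}(D_h^0;R+f)$. Lemma 3 and (W2) give $|\langle\phi,e_h\rangle|\le\tau$ at known states. Since $\varepsilon_1\ge1$, we get $N_1(e)\le2H\tau\le\frac12$.

**Inductive step.** Assume (10) for phase $\ell$. By Lemma 10, at least $3n_\ell/4$ indices $j$ have $y_j\le4\varepsilon_\ell$. For each of them, (11) gives $N_\ell(\xi_j)\le6$. By (E4), some index $j$ has $p_j\ge\frac12$. For that index, Lemma 2(2) gives
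$$\mathbb E_gN_\ell\big(\Gamma_{(j)}^{-1/2}g\big)\le\frac{18}\beta,\qquad \Gamma_{(j)}=\operatorname{diag}(\Gamma_{j,1},\dots,\Gamma_{j,H}).$$

The final design matrix of the phase satisfies $\Gamma\succeq\Gamma_{(j)}$. So $\Gamma_{(j)}^{-1/2}g$ has the law of $\Gamma^{-1/2}g$ plus an independent centered Gaussian. By Jensen's inequality, $\mathbb E_gN_\ell(\Gamma^{-1/2}g)\le18/\beta$.

Now take any call to Plan in phase $\ell+1$. By Lemma 9, its targets satisfy $V_{h+1}\in\mathcal V_{h+1}$. Lemma 7(c) therefore gives $e=\Gamma^{-1/2}(Z+z)$ with $\|z\|\le4$. By Lemma 7(b) and Lemma 2(1),
$$N_{\ell+1}(e)\le\sqrt2\,N_\ell(e)\le\sqrt2\,\big(c\sqrt L+8\big)\frac{18}{C_1\sqrt L}\le\frac12$$
for large $C_1$. This proves (10) for all phases.

**Summing the regret.** Taking $\pi=\pi^*$ in (11) and using Lemma 10 gives
$$\sum_j\big(\Delta^{\pi_j^+}+\Delta^{\pi_j^-}\big)\le6n_\ell\varepsilon_\ell .$$
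Each policy is played twice, and the $n_\ell$ grow geometrically up to at most $K$. Hence
$$\sum_{k\le K}\Delta^{\pi_k}\le2K_0H+12\sum_\ell n_\ell\varepsilon_\ell=O\Big(d^{15}H^{11}L^6+L\sqrt{\kappa dH^3K}\Big).$$
The theorem follows from (E5) and $\kappa=d+L$. ∎

## B Proof of Theorem 2

The next lemma is the standard coverability property of low-rank MDPs (Xie et al., 2023). We prove it using barycentric spanners (Awerbuch and Kleinberg, 2008).

**Lemma 11.** For every $h$ there is a probability measure $\nu_h$ such that $\mathbb P_\pi(s_h\in E)\le2d\,\nu_h(E)$ for all $\pi$ and $E$.

*Proof.* For $h=1$, take the initial distribution. For $h\ge2$, let $d'$ be the dimension of the span of all features. Choose features $\phi(s^i,a^i)$, $i\le d'$, whose absolute determinant within that span is at least half the supremum. By Cramer's rule, every feature is a combination of these with coefficients in $[-2,2]$. Assumption 1 then gives
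$$P_{h-1}(E\mid s,a)\le2\sum_iP_{h-1}(E\mid s^i,a^i).$$
Let $\nu_h$ be the average of the $d'$ measures on the right. ∎

**Proof of Theorem 2.** If $\log A\ge d$, apply Theorem 1. Otherwise set $\kappa=\log A+L$, and define $\varepsilon_\ell$ and $N_\ell$ with this value. The algorithm does not depend on $\kappa$, and Lemmas 1–9 are unchanged. It therefore suffices to prove (9).

Fix a draw $\xi_{j,h}$ and condition on the history before it. Let
$$E=\Big\{s:\ |\langle\phi(s,a),\xi_{j,h}\rangle|>2\beta\sqrt\kappa\,\|\phi(s,a)\|_{\Gamma_{j,h}^{-1}}\text{ for some }a\Big\}.$$
A Gaussian tail bound and Fubini's theorem give $\mathbb E\,\nu_h(E)\le2Ae^{-2\kappa}\le2e^{-2L}$. By Markov's inequality, outside a negligible event,
$$\nu_h(E)\le2e^{-L}\le\frac1{2dK}.$$
Lemma 11 then gives $\mathbb P_\pi(s_h\in E)\le1/K$ for all policies simultaneously, including those that depend on $\xi_{j,h}$.

At known states, $|\langle\phi,\xi_{j,h}\rangle|\le1$ by Lemma 9. Splitting the expectation that defines $\psi_h^\pi$ according to whether $s_h\in E$ proves (9).

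There are at most $HK$ draws, so the additional failure probability is below $\delta/2$. Lemma 10 and the proof of Theorem 1 now apply with this $\kappa$, which gives the stated bound. ∎
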